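# A short proof of strong convergence for two inertial projection and contraction algorithms with non-monotonic step sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tan and Li proved that two adaptive inertial projection and contraction algorithms converge strongly to the minimum-norm solution of a solvable variational inequality in a real Hilbert space. The operator is assumed to be pseudomonotone and Lipschitz continuous on the space and sequentially weakly continuous on the feasible set. We give one short, self-contained proof for both algorithms, under the same hypotheses and for the same parameter ranges. The inertial term is absorbed into a vanishing anchor, and convergence then follows from the fact that no solution has norm below the minimum. The proof needs no preliminary bound on the iterates, no estimate of successive differences, no subsequence lemma of Maingé or Saejung–Yotkaew type, and neither Minty's lemma nor convexity of the solution set.

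**KEYWORDS** Variational inequality; projection and contraction method; subgradient extragradient method; pseudomonotone operator; minimum-norm solution

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 47J25; 65K15

## 1. Introduction

This paper aims to simplify the convergence analysis of two algorithms of Tan and Li [1]. Given a nonempty closed convex set $C$ in a real Hilbert space $\mathcal H$ and an operator $A:\mathcal H\to\mathcal H$, the algorithms address the problem

$$\text{find } p\in C \text{ such that } \langle Ap,x-p\rangle\ge 0\quad\text{for all } x\in C. \tag{VIP}$$

We write $S$ for its solution set.

The extragradient method of Korpelevich [2] projects onto $C$ twice per iteration. One such projection suffices in He's projection and contraction method [3], in the subgradient extragradient method of Censor, Gibali and Reich [4], and in their combination by Dong, Jiang and Gibali [5]. Tan and Li equipped schemes of this kind with inertia, a step size that is allowed to increase, and a Halpern-type [6] shrinkage towards the origin. Their main results [1, Theorems 3.1 and 3.2] give strong convergence to the minimum-norm solution under Conditions (C1)–(C4) below.

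Proofs of such theorems meet two difficulties. The first is that the distance from the iterates to a solution need not decrease. The customary remedy is to prove boundedness and then select special subsequences by a lemma of Maingé [7] or of Saejung and Yotkaew [8]. The latter is used in [1]. It is also used in the concise general treatment of Halpern iterations by Khatibzadeh and Mohebbi [9, Theorem 2.3]. A different device, which we recall from work on split problems such as [10], divides the residual by the anchoring parameter and places it in the error term of Xu's recursion [11]. That route, too, begins by proving boundedness.

The second difficulty is to show that weak cluster points solve (VIP) when $A$ is only pseudomonotone. The usual argument (see Vuong [12] and [13, Lemma 8.1]) perturbs each test point using an auxiliary sequence of tolerances, and concludes with a Minty-type lemma [14]. In [1] this step is referred to [15].

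The theorem proved here is Tan and Li's. Our contribution is its proof, which has three features.

1. We obtain a recursion $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$ for the squared error in which positivity of $b_n$ alone forces a bounded iterate and a small residual. One weak compactness argument then gives $\limsup b_n\le0$. This replaces the boundedness proof, the estimates of successive differences and the subsequence lemma (Theorem 3.1).
2. Weak cluster points are identified by one projection onto a fixed hyperplane, without tolerances or Minty's lemma (Lemma 3.2).
3. A single descent estimate serves both algorithms, so one convergence proof is enough (Lemma 3.3).

Section 2 lists the textbook facts we use, and no other result is assumed. Section 3 contains the algorithms, the proof and an account of the borrowed ideas. Section 4 concludes.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We call $A:\mathcal H\to\mathcal H$

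1. *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in\mathcal H$;
2. *pseudomonotone* if, for all $x,y\in\mathcal H$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
3. *sequentially weakly continuous on $C$* if $Au_k\rightharpoonup Az$ whenever $u_k\in C$ and $u_k\rightharpoonup z$.

The metric projection $P_K$ onto a nonempty closed convex set $K$ satisfies

$$\langle u-P_Ku,\;x-P_Ku\rangle\le0\qquad(u\in\mathcal H,\ x\in K). \tag{1}$$

For $x,v,p\in\mathcal H$ and $\theta\in[0,1]$, expanding the squares gives

$$\|(1-\theta)x+\theta v-p\|^2=(1-\theta)\|x-p\|^2+\theta\|v-p\|^2-\theta(1-\theta)\|x-v\|^2. \tag{2}$$

We also use the basic properties of weak convergence [16]. Every bounded sequence has a weakly convergent subsequence. If $u_k\rightharpoonup z$, then $\{u_k\}$ is bounded, $\|z\|\le\liminf\|u_k\|$, and $z$ belongs to every closed convex set containing $\{u_k\}$.

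## 3. Main results

The hypotheses are those of [1].

**(C1)** The set $C\subset\mathcal H$ is nonempty, closed and convex, and $S\ne\emptyset$.

**(C2)** The operator $A$ is pseudomonotone and $L$-Lipschitz continuous on $\mathcal H$. It is sequentially weakly continuous on $C$.

**(C3)** $\chi_1>0$, $\mu\in(0,1)$, $\delta_n\ge1$, $\xi_n\ge1$ and $\rho_n\ge0$, with $\delta_n\to1$, $\sum(\xi_n-1)<\infty$ and $\sum\rho_n<\infty$.

**(C4)** $\theta_n\in(0,1)$ and $\epsilon_n>0$, with $\theta_n\to0$, $\sum\theta_n=\infty$ and $\epsilon_n/\theta_n\to0$.

The two algorithms keep their original numbers.

---

**Algorithm 3.1** (subgradient extragradient version, [1])

**Initialization:** Fix $\tau>0$, $\sigma\in(0,2/\mu)$, $\beta\in(\sigma/2,1/\mu)$ and $x_0,x_1\in\mathcal H$. Repeat the following steps for $n=1,2,\dots$, writing $\lambda_n=\beta\chi_n$.

**Step 1.** Put $w_n=(1-\theta_n)\big(x_n+\tau_n(x_n-x_{n-1})\big)$, with

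$$\tau_n=\begin{cases}\min\{\epsilon_n/\|x_n-x_{n-1}\|,\ \tau\}, & x_n\ne x_{n-1},\\ \tau, & x_n=x_{n-1}.\end{cases} \tag{3}$$

**Step 2.** Put $y_n=P_C(w_n-\lambda_nAw_n)$ and

$$\chi_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\delta_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \xi_n\chi_n+\rho_n\right\}, & Aw_n\ne Ay_n,\\[2mm] \xi_n\chi_n+\rho_n, & Aw_n=Ay_n.\end{cases} \tag{4}$$

**Step 3.** Put $x_{n+1}=P_{H_n}(w_n-\sigma\chi_nd_nAy_n)$, where

$$H_n=\{x\in\mathcal H:\langle w_n-\lambda_nAw_n-y_n,\;x-y_n\rangle\le0\},$$

$$\eta_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\qquad d_n=\frac{\langle w_n-y_n,\eta_n\rangle}{\|\eta_n\|^2}, \tag{5}$$

and $d_n=0$ if $\eta_n=0$.

---

**Algorithm 3.2** (projection and contraction version, [1])

Proceed as in Algorithm 3.1, but take $\sigma\in(0,2)$ and $\beta\in(0,1/\mu)$, and in Step 3 put $x_{n+1}=w_n-\sigma d_n\eta_n$.

---

**Remark 3.1.**

(i) Set $\gamma=\sigma/\beta$ for Algorithm 3.1 and $\gamma=\sigma$ for Algorithm 3.2. In both cases $0<\gamma<2$ and $0<\beta\mu<1$. The two updates become

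$$x_{n+1}=P_{H_n}(w_n-\gamma d_n\lambda_nAy_n)\qquad\text{and}\qquad x_{n+1}=w_n-\gamma d_n\eta_n.$$

(ii) By (1) and (5),

$$C\subset H_n=\{x\in\mathcal H:\ \langle\eta_n,x-y_n\rangle\le\lambda_n\langle Ay_n,x-y_n\rangle\}. \tag{6}$$

(iii) In [1] the iteration stops if $w_n=y_n$. In that event $\eta_n=0$, so $y_n\in S$ by (6). We let the iteration continue, using the convention for $d_n$. Every infinite sequence generated by the original algorithms is therefore covered.

We begin with the step sizes.

**Lemma 3.1.** *Assume (C1)–(C4). For either algorithm, $\inf_n\lambda_n>0$, and there are $q\in(0,1)$ and $n_0$ such that*

$$\|(w_n-y_n)-\eta_n\|\le q\|w_n-y_n\|\qquad(n\ge n_0). \tag{7}$$

**Proof.** Rule (4) gives $\chi_{n+1}\ge\min\{\mu/L,\chi_n\}$, so $\chi_n\ge m:=\min\{\mu/L,\chi_1\}>0$ for all $n$. It also gives

$$\log\chi_{n+1}-\log\chi_n\le\log(\xi_n+\rho_n/m)\le t_n:=\xi_n-1+\rho_n/m,$$

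and $\sum t_n<\infty$. Thus $\log\chi_n+\sum_{k\ge n}t_k$ is nonincreasing and bounded below. Hence $\log\chi_n$ converges, and $\chi_n/\chi_{n+1}\to1$. By (5) and (4),

$$\|(w_n-y_n)-\eta_n\|=\lambda_n\|Aw_n-Ay_n\|\le\beta\mu\delta_n\frac{\chi_n}{\chi_{n+1}}\|w_n-y_n\|,$$

so any $q\in(\beta\mu,1)$ will do. ∎

The next lemma concerns the operator alone.

**Lemma 3.2.** *Assume (C1) and (C2). If $u_k\in C$, $u_k\rightharpoonup z$ and*

$$\liminf_{k\to\infty}\langle Au_k,x-u_k\rangle\ge0\quad\text{for every }x\in C, \tag{8}$$

*then $z\in S$. In particular, $S$ has an element of minimum norm.*

**Proof.** We have $z\in C$, so $z\in S$ if $Az=0$. Otherwise, project $u_k$ onto the hyperplane through $z$ orthogonal to $Az$:

$$z_k=u_k-\frac{\langle Az,u_k-z\rangle}{\|Az\|^2}Az .$$

Since $\langle Az,z_k-z\rangle=0$, pseudomonotonicity gives $\langle Az_k,z_k-z\rangle\ge0$. Since $u_k\rightharpoonup z$, we have $z_k-u_k\to0$, and then $Az_k-Au_k\to0$ by Lipschitz continuity. All these sequences are bounded, so

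$$\liminf_{k\to\infty}\langle Au_k,u_k-z\rangle\ge0.$$

Adding this to (8) and using $Au_k\rightharpoonup Az$ gives $\langle Az,x-z\rangle=\lim\langle Au_k,x-z\rangle\ge0$ for every $x\in C$. Thus $z\in S$.

For the last assertion, take a weakly convergent sequence in $S$ whose norms tend to $\inf_{u\in S}\|u\|$. It satisfies (8), so its weak limit lies in $S$ and attains the infimum. ∎

Both updates obey the same descent estimate.

**Lemma 3.3.** *Assume (C1)–(C4). Take $q,n_0$ from Lemma 3.1 and put $c=\gamma(2-\gamma)(1-q^2)>0$. For either algorithm,*

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-c\|w_n-y_n\|^2\qquad(p\in S,\ n\ge n_0).$$

**Proof.** Drop the index $n$ and write

$$x^+=x_{n+1},\qquad r=w-y,\qquad s=w-x^+,\qquad g=d\eta.$$

By (7), $\langle r,\eta\rangle\ge(1-q)\|r\|^2$, so $d\ge0$. The vector $g$ is the orthogonal projection of $r$ onto the span of $\eta$. Therefore

$$\langle g,r\rangle=\|g\|^2=\|r\|^2-\|r-g\|^2\ge\|r\|^2-\|r-\eta\|^2\ge(1-q^2)\|r\|^2. \tag{9}$$

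As $p\in S$ and $y\in C$, pseudomonotonicity gives $\langle Ay,y-p\rangle\ge0$. We claim that

$$\langle s,x^+-p\rangle\ge\gamma\langle g,x^+-y\rangle. \tag{10}$$

For Algorithm 3.1, use in turn (1) with $p\in H_n$, the inequality $\langle Ay,y-p\rangle\ge0$, and (6) at $x^+\in H_n$:

$$\langle s,x^+-p\rangle\ge\gamma d\lambda\langle Ay,x^+-p\rangle\ge\gamma d\lambda\langle Ay,x^+-y\rangle\ge\gamma\langle g,x^+-y\rangle.$$

For Algorithm 3.2 we have $s=\gamma g$, and (6) at $p$ gives $\langle g,y-p\rangle\ge d\lambda\langle Ay,y-p\rangle\ge0$. This proves (10) in both cases.

Since $x^+-y=r-s$, (10) and (9) yield

$$\begin{aligned}\|w-p\|^2-\|x^+-p\|^2&=\|s\|^2+2\langle s,x^+-p\rangle\\&\ge\|s\|^2+2\gamma\langle g,r-s\rangle\\&=\|s-\gamma g\|^2+\gamma(2-\gamma)\|g\|^2\ \ge\ c\|r\|^2.\qquad∎\end{aligned}$$

We can now prove Theorems 3.1 and 3.2 of [1] together.

**Theorem 3.1.** *Assume (C1)–(C4). Then $S$ has a unique element of minimum norm, and the sequence $\{x_n\}$ of Algorithm 3.1 or Algorithm 3.2 converges strongly to it.*

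**Proof.** Let $p$ be any minimum-norm element of $S$ (Lemma 3.2), and put $a_n=\|x_n-p\|^2$. Step 1 can be written as

$$w_n=(1-\theta_n)x_n+\theta_nv_n,\qquad v_n=\frac{(1-\theta_n)\tau_n}{\theta_n}(x_n-x_{n-1}).$$

By (3), $\|v_n\|\le\epsilon_n/\theta_n\to0$. Also $w_n-v_n=(1-\theta_n)(x_n-v_n)$, so $\|w_n-v_n\|^2\le(1-\theta_n)\|x_n-v_n\|^2$. Lemma 3.3 and (2) therefore give

$$a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n\qquad(n\ge n_0), \tag{11}$$

where

$$b_n=\|p-v_n\|^2-\|w_n-v_n\|^2-\frac{c}{\theta_n}\|w_n-y_n\|^2.$$

Fix $\kappa>0$. We show that $b_n\le\kappa$ for all large $n$. If not, then along a subsequence

$$\|w_n-v_n\|^2+\frac{c}{\theta_n}\|w_n-y_n\|^2<\|p-v_n\|^2-\kappa. \tag{12}$$

The right side tends to $\|p\|^2-\kappa$, and $\theta_n\to0$. So along this subsequence $w_n$ is bounded, $w_n-y_n\to0$, and $\eta_n\to0$ by (7). Passing to a further subsequence, we may assume $y_n\rightharpoonup z$. For every $x\in C$, (6) and $\inf\lambda_n>0$ give

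$$\langle Ay_n,x-y_n\rangle\ge\lambda_n^{-1}\langle\eta_n,x-y_n\rangle\to0.$$

Hence $z\in S$ by Lemma 3.2. But $w_n-v_n\rightharpoonup z$, so (12) implies $\|z\|^2\le\|p\|^2-\kappa$. This contradicts the choice of $p$.

By (11), there is thus an $N$ such that $a_{n+1}-\kappa\le(1-\theta_n)(a_n-\kappa)$ for all $n\ge N$. Since $\sum\theta_n=\infty$,

$$a_{n+1}-\kappa\le(a_N-\kappa)\prod_{k=N}^n(1-\theta_k)\to0.$$

So $\limsup a_n\le\kappa$ for every $\kappa>0$, that is, $x_n\to p$. Finally, $p$ is unique because $\{x_n\}$ has only one limit. ∎

**Remark 3.2.** Apart from the vanishing shift $v_n$, the left side of (12) is a quadratic penalty function for minimizing the squared norm over $S$, with weight $c/\theta_n\to\infty$. A bound on it controls both the iterate and the residual. This is why boundedness needs no separate proof.

**Remark 3.3.** The proof also covers the two variants mentioned in [1, Remark 3.1].

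(i) The constant $\tau$ may be replaced by a positive sequence, since we used only $\|\tau_n(x_n-x_{n-1})\|\le\epsilon_n$.

(ii) If $A$ is monotone, weak continuity may be dropped. It was used only in Lemma 3.2, and in this case Minty's classical argument applies instead. Monotonicity and (8) give $\langle Ax,x-z\rangle=\lim\langle Ax,x-u_k\rangle\ge0$ for all $x\in C$. Replace $x$ by $z+t(x-z)$, divide by $t$, and let $t\downarrow0$.

**Remark 3.4.** Several ingredients come from earlier work.

(i) Lemma 3.1 is the step size analysis of [1], with a direct argument in place of the sequence lemma quoted there.

(ii) Lemma 3.3 condenses the standard projection and contraction estimate [1, 3, 5]. That the two search directions admit a common analysis is known from Cai, Gu and He [17].

(iii) Perturbing a point so that pseudomonotonicity applies is the idea of [12]. Lemma 3.2 moves the sequence itself in the fixed direction $Az$, and this leads straight to (VIP).

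(iv) Inertia is treated as a perturbation in [18]. We recall the handling of $o(\theta_n)$ errors as a perturbation of the anchor from Boikanyo and Moroşanu [19].

(v) The closest precedents we know for the proof of Theorem 3.1 are [9, Theorem 2.3] and the device recalled from [10]. The former keeps the negative term of (2) and uses lower semicontinuity of the distance. The latter puts the scaled residual into $b_n$. Keeping both negative terms in $b_n$ is what removes the boundedness step and the subsequence lemma together. The closing product estimate is the elementary case of Xu's lemma [11].

## 4. Conclusions

Under the original Conditions (C1)–(C4), both strong convergence theorems of Tan and Li follow from a step size bound, a hyperplane projection, one descent estimate and the recursion (11). Each of these is proved above from basic Hilbert space facts. The final update enters only through Lemma 3.3, so the same argument applies to any other update satisfying that estimate with some constant $c>0$.
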